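# The Exact Depth of EquivDeepSets: Decoding Steerable Conditional Neural Processes with One or Two Convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

The EquivDeepSets theorem of Holderrieth, Hutchinson and Teh writes every equivariant map on data sets as a kernel embedding followed by an unspecified equivariant operator on fields. We show that this operator can be taken to be a steerable CNN with two convolutions, with no approximation error, for every closed fiber group. Only the final pointwise activation depends on the target map. The hidden representations come from a fixed finite list, and the width is linear in the number of observations, which is the optimal order for fixed hidden layers. We then determine the least number of convolutions for finite fiber groups and, with the RBF encoder, for $SE(n)$ and $E(n)$. For $SE(n)$ two are needed. For $E(n)$ one suffices exactly when the observations are scalars and the outputs are symmetric tensors. The proof shows that the laws of the distance from the origin determine a finitely supported random walk up to an orthogonal map.

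## 1. Introduction

Wind, temperature and electric fields are measured at finitely many places and have to be predicted everywhere else. Moving or rotating the measurements should move or rotate the prediction. Steerable Conditional Neural Processes (SteerCNPs; Holderrieth et al., 2021) achieve this in two stages. An encoder turns a data set $Z$ into a field $E(Z)$, and a steerable CNN turns that field into a prediction.

The design rests on the EquivDeepSets theorem, which says that every equivariant prediction map has the form $\Psi\circ E$. However, $\Psi$ is an arbitrary equivariant operator between spaces of fields, obtained by inverting $E$. The theorem does not say that a CNN can compute it. There is reason for doubt. Implementations fix a finite list of hidden representations, and such features cannot detect the orientation of a large regular polygon from its centre.

We show that a very shallow CNN nevertheless suffices. Our contributions are:

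1. We prove that the decoder in EquivDeepSets can always be a steerable CNN with two fixed convolutions. The representation is exact, including at symmetric data sets.
2. We show that data sets of size at most $M$ need $\Theta(M)$ fixed feature channels, of types that do not depend on $M$.
3. We characterise when one convolution suffices for the RBF encoder and the fiber groups $O(n)$, $SO(n)$ and all finite groups. In the plane this covers every closed fiber group.

## 2. Fields, Data Sets and Networks

Let $H$ be a closed subgroup of $O(n)$ with Haar probability measure $dh$, and let $G=T(n)\rtimes H$. Representations are real, finite-dimensional, continuous and orthogonal. An element $g=t_ah$ acts on a field of type $\rho$ by $g.F(x)=\rho(h)F(g^{-1}x)$. The space of these fields is $\mathcal F_\rho$. Scalars have type $\rho_{\rm triv}$ and vectors have type $\rho_{\rm Id}$.

Fix $\rho_{\rm in}$ on $\mathbb R^d$ and $\rho_{\rm out}$ on a space $V\ne0$. A *data set* is a finite set $Z=\{(x_i,y_i)\}$ with distinct locations $x_i$. It is unordered, so permutation invariance is built in. We put
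$$g.Z=\{(gx_i,\rho_{\rm in}(h)y_i)\},\qquad Z-x=t_{-x}.Z .$$
Let $\mathcal Z_M$ be the data sets with at most $M$ points, and $\mathcal Z_\infty$ all data sets. Data sets of each size carry the quotient topology from ordered tuples, and we take the disjoint union over sizes.

Let $\rho_E=\rho_{\rm triv}\oplus\rho_{\rm in}$. We call a stationary matrix-valued kernel $K$ *admissible* if it is continuous, strictly positive definite and satisfies $K(hx)=\rho_E(h)K(x)\rho_E(h)^T$. Such a kernel is bounded. The encoder is
$$E(Z)=\sum_iK(\cdot-x_i)\phi(y_i),\qquad \phi(y)=(1,y)^T .$$
Write $\gamma$ for the standard Gaussian density. The *RBF encoder* has $K=\gamma I$. Other length scales reduce to this one by rescaling space.

Holderrieth et al. (2021, Theorem 2) show that $E$ is injective and equivariant. They deduce that $\Phi:\mathcal Z_\infty\to\mathcal F_{\rho_{\rm out}}$ is equivariant exactly when $\Phi=\Psi\circ E$ for some equivariant $\Psi$. They do not need $K$ to be continuous. We need some regularity, because the kernel $1_{\{x=0\}}I$ gives embeddings that no convolution can see.

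We use their two kinds of layers. A *convolution* from type $\rho_1$ to type $\rho_2$ is $F\mapsto\kappa*F$, where $\kappa(hx)=\rho_2(h)\kappa(x)\rho_1(h)^{-1}$. An *activation* is an $H$-equivariant map between fibers, applied pointwise. A *network of depth $D$* is a composition
$$\sigma_D\circ(\kappa_D*)\circ\sigma_{D-1}\circ\dots\circ(\kappa_1*)\circ\sigma_0$$
whose integrals converge absolutely at every point on the embedded data sets under consideration. Its *types* are the irreducible representations occurring in the inputs and outputs of its convolutions.

**Definition 1.** The *decoder depth* $D^*$ of $(H,\rho_{\rm in},\rho_{\rm out},K)$ is the least $D$ with the following property. There is a finite set $\mathcal T$ of types such that, for every finite $M$, every equivariant $\Phi:\mathcal Z_M\to\mathcal F_{\rho_{\rm out}}$ equals $\Psi\circ E$ for a network $\Psi$ of depth at most $D$ with types in $\mathcal T$.

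EquivDeepSets gives no bound on $D^*$.

## 3. Complete Features

Equivariant maps $\Phi$ correspond to $H$-equivariant maps $f:\mathcal Z_M\to V$ through
$$\Phi(Z)(x)=f(Z-x).$$
We call $\Phi$ continuous if $f$ is. For a network $T$, write $t(Z)=T(E(Z))(0)$. We call $T$ *complete on $\mathcal Z_M$* if $t(Z)=t(Z')$ implies $f(Z)=f(Z')$ for every $H$-equivariant $f:\mathcal Z_M\to V$. This is weaker than injectivity of $t$, which the polygons of Section 1 rule out.

**Proposition 1.** *Let $T$ be a network.*

1. *$T$ is complete on $\mathcal Z_M$ if and only if every equivariant $\Phi$ on $\mathcal Z_M$ equals $\sigma\circ T\circ E$ for an activation $\sigma$.*
2. *Suppose $T$ is complete. Let $\mathcal C\subset\mathcal Z_M$ be an $H$-invariant set on which $f$ is continuous and $t$ is continuous and proper. Then there is a continuous activation $\sigma$ with $\Phi(Z)(x)=\sigma(T(E(Z))(x))$ whenever $Z-x\in\mathcal C$.*

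Completeness forces the width to grow with the size of the data.

**Proposition 2.** *If $M\ge n$, $T$ is complete on $\mathcal Z_M$ and $t$ is continuous, then the output fiber of $T$ has dimension at least $M(n+d)-\dim H$.*

Both propositions are proved in Appendix B.1. From now on we put
$$N=2M(n+d)+1 .$$

## 4. Decoding with Two Convolutions

Let $s=\dim G$. The first convolution is a bank of Gaussian derivative filters:
$$JF(x)=\sum_{|\alpha|\le s}(\partial^\alpha\gamma*F)(x)\,\frac{z^\alpha}{\alpha!}.$$
Its fiber $U$ consists of the $\mathbb R^{d+1}$-valued polynomials in $z$ of degree at most $s$. The group acts by $(\rho_U(h)P)(z)=\rho_E(h)P(h^{-1}z)$, and we fix an invariant inner product. For $SE(2)$, this layer takes derivatives up to order three, however large the data set is.

For $w\in U$ and $v\in V$, define the activation
$$\tau_{w,v}(P)=\int_H\exp\langle w,\rho_U(h)^{-1}P\rangle\;\rho_{\rm out}(h)v\;dh .$$
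The second convolution is a Gaussian blur.

**Theorem 1 (EquivDeepSets with a CNN decoder).** *Let $H$, $\rho_{\rm in}$, $\rho_{\rm out}$ and the admissible kernel $K$ be arbitrary. Draw $(w_j,v_j)_{j\ge1}$ independently from the standard Gaussian distribution. With probability one, the following holds for every $M\in\mathbb N\cup\{\infty\}$.*

*A map $\Phi:\mathcal Z_M\to\mathcal F_{\rho_{\rm out}}$ is $G$-equivariant if and only if there is an activation $\sigma:V^N\to V$ with*
$$\Phi(Z)=\sigma\Big(\gamma*\tau_{w_1,v_1}(JE(Z)),\ \dots,\ \gamma*\tau_{w_N,v_N}(JE(Z))\Big)\quad\text{for all }Z\in\mathcal Z_M .$$

*Suppose in addition that $M$ is finite, $K$ is integrable and $\int K$ is invertible. Then $J$ can be replaced by a convolution whose fiber $U$ consists of $2M$ copies of $\rho_{\rm triv}\oplus\rho_{\rm in}\oplus\rho_{\rm Id}$.*

The proof is in Appendix B.2. For $M=\infty$ there are countably many channels, and Proposition 2 shows that finitely many continuous ones would not do. The last assertion covers RBF and Matérn encoders. For these, only scalars and vectors are needed besides the types of the input and output.

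**Continuity.** In Theorem 1, and in Theorem 2 below, $t$ is continuous. For continuous $\Phi$ and finite $M$, Proposition 1 therefore gives a continuous $\sigma$ that is exact on any prescribed compact set of data sets and query points.

For the RBF encoder there is also a global statement. Carry the density channel to the last convolution, blurring it once if the depth is two, and filter it with $1$ and $|x|^2$. For a data set of size $m$, these two extra channels return $m$ and $\sum_i|x_i|^2+cm$ at the origin, where $c$ is a constant. They make $t$ proper on any collection with bounded values $y_i$ whose $m$-tuples form a closed subset of $\mathbb R^{m(n+d)}$ for each $m\le M$. On a $G$-invariant collection of this kind, one continuous $\sigma$ is exact at all query points.

## 5. Decoding with One Convolution

### 5.1 Recovering a measure from radial laws

Suppose we raise an RBF embedding to the power $p$ and convolve with radial filters. We will see that this reveals the law of $|X_1+\dots+X_p|$, where the $X_i$ are independent draws from a weighted version of the data set. The next result shows that these laws lose only the orientation.

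**Proposition 3.** *Let $\mu_\alpha$ be finitely many nonzero positive measures with finite support in $\mathbb R^n$, no two related by an element of $O(n)$. Let $Y_\alpha$ be a polynomial invariant under the stabiliser of $\mu_\alpha$ in $O(n)$. Suppose that*
$$\sum_\alpha\int_{\{|x|=r\}}Y_\alpha\,d\mu_\alpha^{*p}=0\qquad\text{for all integers }p\ge0\text{ and all }r\ge0 .$$
*Then each $Y_\alpha$ vanishes on the linear span of $\operatorname{supp}\mu_\alpha$.*

The proof is in Appendix B.3. Taking two measures with $Y_1=1$ and $Y_2=-1$ gives the statement about random walks in the abstract. The polynomial weights handle tensor outputs.

### 5.2 When one convolution suffices

Call a representation of $O(n)$ *spherical* if each irreducible summand is a space $V_\ell$ of homogeneous harmonic polynomials of some degree $\ell$, that is, of traceless symmetric tensors. Scalars, vectors and symmetric matrices are spherical. Pseudo-scalars are not, for $n\ge2$.

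Define the equivariant polynomial map $Y_\ell:\mathbb R^n\to V_\ell$ by $\langle v,Y_\ell(x)\rangle=v(x)$. For spherical $\rho_{\rm out}$, let $Y:\mathbb R^n\to\mathbb R\oplus V$ consist of the constant $1$ and one $Y_\ell$ for each summand.

**Theorem 2.** *In each case below, with probability one, the stated network $T$ of depth one is complete on $\mathcal Z_M$ for every $M\in\mathbb N\cup\{\infty\}$. Thus $\Phi$ is equivariant if and only if $\Phi=\sigma\circ T\circ E$ for an activation $\sigma$.*

1. *$H=O(n)$, $K=\gamma I$, $\rho_{\rm in}$ is trivial and $\rho_{\rm out}$ is spherical. Here*
$$(TF)_j(x)=\int e^{-\lambda_j|z|^2/2}\,Y(z)\exp\langle w_j,F(x+z)\rangle\,dz,\qquad j\le N,$$
*with $(w_j,\lambda_j)$ drawn independently from a density on $\mathbb R^{d+1}\times(0,\infty)$.*
2. *$H$ is finite and $K$ is admissible. Here $T$ outputs $N$ regular representations,*
$$(TF)_{j,h}(x)=\langle\rho_E(h)w_j,(\gamma*F)(x+hz_j)\rangle,$$
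*with $(w_j,z_j)$ drawn independently from a density on $\mathbb R^{d+1}\times\mathbb R^n$.*

The proof is in Appendix B.4. For scalar inputs and outputs, the first decoder is just a pointwise exponential, a bank of isotropic blurs and a pointwise readout. Its $N$ scalar channels are asymptotically within a factor two of the bound in Proposition 2.

### 5.3 When it does not

The following lower bound allows any width, and all filters and activations may depend on the target.

**Theorem 3.** *Assume one of the following.*

1. *$H$ is infinite and $K$ has compact support.*
2. *$n\ge2$, $K=k_0I$ with $k_0$ radial, $\rho_{\rm out}$ contains $\rho_{\rm triv}$, and one of the following holds: $H=SO(n)$; $H=O(n)$ and $\rho_{\rm in}$ is nontrivial; $H=O(n)$ and $\rho_{\rm out}$ is not spherical.*

*Let $\mathcal T$ be a finite set of types. Then there are a finite $M$, data sets $Z,Z'\in\mathcal Z_M$ and a continuous equivariant $\Phi$ with $\Phi(Z)(0)\ne\Phi(Z')(0)$, such that every network of depth one with types in $\mathcal T$ returns the same value at the origin on $E(Z)$ and $E(Z')$.*

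The proof is in Appendix B.5. In these cases one convolution cannot even approximate $\Phi$.

### 5.4 The decoder depth

Depth zero never suffices, by Propositions 1 and 2 applied to the identity network. The three theorems therefore give the following.

**Corollary 1.** *Always $D^*\in\{1,2\}$. If $n\ge2$ and $\rho_{\rm out}$ contains $\rho_{\rm triv}$, then:*

| Fiber group | Encoder | Representations | $D^*$ |
|---|---|---|---|
| finite | any | any | 1 |
| $O(n)$ | RBF | $\rho_{\rm in}$ trivial and $\rho_{\rm out}$ spherical | 1 |
| $O(n)$ | RBF | all others | 2 |
| $SO(n)$ | RBF | any | 2 |
| infinite | compactly supported | any | 2 |

A SteerCNP predicts a mean and a covariance, so $\rho_{\rm in}=\rho$ and $\rho_{\rm out}=\rho\oplus(\rho\otimes\rho)$. The identity matrix spans a trivial summand, so the corollary applies. In the plane, with the RBF encoder, one convolution suffices exactly when $H$ is finite, or $H=O(2)$ and $\rho$ is trivial.

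## 6. Related Work

**Representation theorems for Neural Processes.** Gordon et al. (2020) extended Deep Sets (Zaheer et al., 2017) to translation-equivariant maps. Kawano et al. (2021) and Holderrieth et al. (2021) treated larger groups. All of them allow an arbitrary equivariant decoder. The hypotheses of our global continuity statement follow Gordon et al. Young (2026) shows that a convolutional encoder with a pointwise readout cannot represent Gaussian process posteriors, and that CNN layers approximate them on regular grids. Proposition 2 uses the dimension argument familiar from Wagstaff et al. (2019). Our linear widths rely on the finite witness theorem of Amir et al. (2023).

**Universality of equivariant networks.** Yarotsky (2022) proves universal approximation for $SE(2)$-equivariant maps on fields, and our units $\tau_{w,v}$ are his group-averaged neurons. Dym and Maron (2021) prove it for tensor field networks on point clouds. In both works the order of the hidden representations grows with the accuracy. Kumagai and Sannai (2020) use features that are functions on the group. The failure of low-order features on rotationally symmetric configurations, which underlies Theorem 3, was studied by Joshi et al. (2023).

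**Signatures, histograms and random walks.** Our analysis of the layer $J$ adapts Cartan's equivalence method (Olver, 1995), which Calabi et al. (1998) applied to object recognition. Sangalli et al. (2022) build networks from differential invariants. Blurring pointwise functions of an image is the local histogram construction of Koenderink and van Doorn (1999). Kwaśnicki (2020) recovers a one-dimensional random walk from the restrictions of its convolution powers to a half-line. Proposition 3 is a radial uniqueness statement in a similar spirit, for which we know no earlier source.

## 7. Limitations and Future Work

As in Deep Sets, the final activation is a general finite-dimensional map. When it is continuous, shallow equivariant networks approximate it on compact sets (Yarotsky, 2022, Proposition 2.2), but we prove no rates or stability bounds. Our convolutions are exact integrals, and we do not study discretisation or training.

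The width bound concerns features fixed before the target is chosen, and a constant factor separates it from our constructions. For the RBF encoder and infinite subgroups not containing $SO(n)$, which exist for $n\ge3$, we do not decide between depth one and depth two.

## 8. Conclusion

The abstract decoder in EquivDeepSets can be replaced by two fixed convolutions and pointwise activations, using finitely many types and linear width. For the Euclidean groups and the RBF encoder, the group and the field types determine whether the second convolution is needed.

## A. Two Standard Tools

**Lemma 1 (Tietze–Gleason; Gleason, 1950).** *Let $H$ act continuously on a metrisable space. A continuous equivariant map from a closed invariant subset to $V$ extends to a continuous equivariant map on the whole space. Any bound on its norm can be preserved.*

*Proof.* Extend each coordinate by Tietze's theorem. In the bounded case, compose with the retraction onto the relevant ball. Replace the result $Q$ by $\int_H\rho_{\rm out}(h)Q(h^{-1}\,\cdot)\,dh$. ∎

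We also use that a continuous closed surjection is a quotient map. In particular, an equivariant map is automatically continuous on a finite union of $H$-orbits.

The finite witness theorem (Amir et al., 2023) says the following. Let $X$ be a countable union of affine sets of dimension at most $D$ in a Euclidean space, let $\Theta$ be a connected open subset of a Euclidean space, and let $Q:X\times\Theta\to\mathbb R$ be analytic. Then for almost every $(\theta_1,\dots,\theta_{2D+1})$ and all $x,x'\in X$, equality of $Q(x,\cdot)$ and $Q(x',\cdot)$ at the $\theta_j$ implies their equality on $\Theta$.

To apply it, describe elements of $\mathcal Z_M$ by tuples $(\varepsilon_i,x_i,y_i)_{i\le M}$, where $\varepsilon_i\in\{0,1\}$ records whether point $i$ is present. These tuples lie in finitely many affine sets of dimension $M(n+d)$.

**Lemma 2.** *Let $t_\theta(Z)$ be a vector-valued feature given by an analytic function of $\theta\in\Theta$ and $(\varepsilon_i,x_i,y_i)_{i\le M}$. For almost every $(\theta_1,\dots,\theta_N)$ and all $Z,Z'\in\mathcal Z_M$, if $t_{\theta_j}(Z)=t_{\theta_j}(Z')$ for all $j\le N$, then $t_\theta(Z)=t_\theta(Z')$ for all $\theta$.*

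*Proof.* Apply the theorem to $\langle u,t_\theta(Z)\rangle$ with parameter $(u,\theta)$. By Fubini's theorem, almost every $(\theta_j)$ can be completed to a successful tuple $(u_j,\theta_j)$. ∎

## B. Proofs

### B.1 Proofs of Propositions 1 and 2

**Proposition 1.** If $T$ is complete, put $\sigma(t(Z))=f(Z)$, and put $\sigma=0$ off the image of $t$. This is well defined and equivariant, and
$$\Phi(Z)(x)=f(Z-x)=\sigma(t(Z-x))=\sigma(T(E(Z))(x)).$$
The converse follows by evaluating at $x=0$.

In part 2, the restriction of $t$ to $\mathcal C$ is a closed map. Hence $t(\mathcal C)$ is closed and $\sigma$ is continuous on it. Extend $\sigma$ from $t(\mathcal C)$ by Lemma 1. ∎

**Proposition 2.** Consider ordered $M$-tuples with $|x_1|<\dots<|x_M|$ and $x_1,\dots,x_n$ linearly independent. They form a nonempty open subset of $\mathbb R^{M(n+d)}$ on which $H$ acts freely, and distinct tuples give distinct data sets. A local section of the quotient is a manifold of dimension $M(n+d)-\dim H$ meeting each orbit at most once.

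An equivariant $f$ can take arbitrary values at two points of distinct free orbits. Completeness therefore makes $t$ injective on the section. Invariance of domain gives the bound. ∎

### B.2 Proof of Theorem 1

Every layer is equivariant, so by Proposition 1 it suffices to prove completeness. Write $L_Z$ for the output of the first convolution on $E(Z)$. We first show that both choices of this layer have the following property.

> **(P)** For any $Z^1,Z^2\in\mathcal Z_M$ there is a set $\Omega\subset\mathbb R^n$ of full measure such that, for $a,b\in\{1,2\}$, $x,x'\in\Omega$ and $h\in H$,
> $$L_{Z^b}(x')=\rho_U(h)L_{Z^a}(x)\quad\Longrightarrow\quad Z^b-x'=h.(Z^a-x).$$

We then show that the blur turns this almost-everywhere statement into completeness at every data set.

**Step 1: The ranks of the jets stabilise.** Put $A=\gamma*E(Z)$, a real-analytic field. The map $Z\mapsto A$ is equivariant. It is injective because $E$ is injective and $\hat\gamma$ has no zeros.

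For $g\in G$, let $J_k(g)$ be the Taylor polynomial of degree $k$ of $g^{-1}.A$ at $0$. Then
$$J_s(t_x)=L_Z(x),\qquad J_k(gh)=h^{-1}.J_k(g).$$
The Lie algebra of $G$ acts on fields by first-order differential operators. Hence, for $\xi$ in the Lie algebra,
$$\tfrac{d}{dt}\big|_{t=0}J_k(g\exp t\xi)=B_k(\xi)J_{k+1}(g),\tag{1}$$
where the linear map $B_k(\xi)$ depends on neither $A$ nor $g$. For a translation in direction $v$ it is $\partial_v$.

The rank of $J_k$ at $t_xh$ does not depend on $h$, and by (1) it is the rank of a matrix analytic in $x$. It therefore equals its maximum $r_k$ outside a closed null set. Clearly $r_k\le r_{k+1}\le s$.

Suppose $r_k=r_{k+1}$, and work near a point where both ranks are attained. By the constant rank theorem, the local image of $J_{k+1}$ is an analytic submanifold on which truncation to degree $k$ is an immersion. So locally $J_{k+1}=\Gamma(J_k)$ for an analytic map $\Gamma$. Differentiating along translations gives
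$$\partial_vJ_{k+2}=D\Gamma(J_k)\,\partial_vJ_{k+1}.$$
A polynomial is determined linearly by its constant term and its partial derivatives. Thus $J_{k+2}$ is an analytic function of $J_{k+1}$ on an open set, and $r_{k+2}=r_{k+1}$.

The ranks therefore increase strictly until they become constant. If $r_0=0$, then $A$ is constant and all ranks vanish. Otherwise $r_{s-1}<r_s$ would give $r_s\ge s+1$. In all cases $r_{s-1}=r_s$, and we call this number $r(A)$.

**Step 2: The layer $J$ has property (P).** Let $A^1,A^2$ correspond to $Z^1,Z^2$, with jets $J^1_k,J^2_k$. For each $a$, both $J^a_{s-1}$ and $J^a_s$ have rank $r(A^a)$ on an open set of full measure. Cover this set by countably many open sets $O$ such that

- $J_s^a$ maps $O$ submersively onto an embedded analytic submanifold $S_O$ of dimension $r(A^a)$;
- there is an analytic map $\Gamma_O$ recovering each element of $S_O$ from its truncation to degree $s-1$.

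Take two of these manifolds $S_O,S_{O'}$ of equal dimension, belonging to either field. The points of their intersection at which their germs differ form a null set in $S_O$. Indeed, near such a point, the analytic equations defining $S_{O'}$ do not all vanish identically on $S_O$.

Preimages of null sets under submersions are null. Let $\mathcal N\subset G$ be a Borel null set containing the preimages of all these sets, and the complements of the two open sets of full measure.

Suppose $g,g'\notin\mathcal N$ and $J^a_s(g)=J^b_s(g')$. By (1), this common value determines the ranks of $J^a_{s-1}$ at $g$ and of $J^b_{s-1}$ at $g'$. So $r(A^a)=r(A^b)$. By the choice of $\mathcal N$, the two image manifolds have the same germ at the common value. Hence one analytic relation $J_s=\Gamma(J_{s-1})$ holds for $A^a$ near $g$ and for $A^b$ near $g'$.

For each $v\in\mathbb R^n$, the curves $u\mapsto J^a_{s-1}(g\,t_{uv})$ and $u\mapsto J^b_{s-1}(g'\,t_{uv})$ solve $\dot c=\partial_v\Gamma(c)$ with the same initial value. They agree for small $u$. Their constant terms are the values of $g^{-1}.A^a$ and $g'^{-1}.A^b$ at $uv$, so analyticity makes these two fields equal. Therefore $g^{-1}.Z^a=g'^{-1}.Z^b$.

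Let $\Omega$ consist of those $x$ for which $t_xh\notin\mathcal N$ for almost every $h$. It has full measure. Under the hypothesis of (P), choose $h_1\in H$ such that $g=t_xh^{-1}h_1$ and $g'=t_{x'}h_1$ both avoid $\mathcal N$. Then $J^a_s(g)=J^b_s(g')$, and the preceding paragraph gives $Z^b-x'=h.(Z^a-x)$.

**Step 3: A layer of scalars and vectors with property (P).** Assume $K$ is integrable and $\int K$ is invertible. Then $\hat K$ is invertible on a closed ball $B$ around $0$.

Choose a positive radial Schwartz function $\beta$ with $\operatorname{supp}\hat\beta\subset B$. For example, take $\beta=\gamma*\beta_0^2$, where $\beta_0\ne0$ is a real radial Schwartz function with Fourier support in $B/2$. For $0\le j<2M$, define a matrix-valued function $c_j$ by
$$c_j(x)(a,y)=\beta(x)|x|^{2j}\,(a,\,y,\,ax),\qquad(a,y)\in\mathbb R\oplus\mathbb R^d .$$
Its Fourier transform is supported in $B$. Put $\hat\kappa_j=\hat c_j\hat K^{-1}$ on $B$ and zero elsewhere.

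By Wiener's lemma, $1/\det\hat K$ agrees on $B$ with the Fourier transform of an integrable function. Cramer's rule then shows that $\kappa_j$ is integrable. It is real and steerable because $c_j$ and $K$ are. Since $\kappa_j*K=c_j$, these filters give
$$L_Z(x)=\Big(\sum_i\beta(x-x_i)|x-x_i|^{2j}\,(1,\,y_i,\,x-x_i)\Big)_{0\le j<2M}.$$

These are the first $2M$ moments of the vector-valued measure
$$\sum_i\beta(x-x_i)(1,y_i,x-x_i)\,\delta_{|x-x_i|^2}.$$
Two such measures have at most $2M$ atoms together, so equal moments give equal measures by the Vandermonde determinant. When the distances $|x-x_i|$ are distinct, dividing each atom by its first coordinate recovers $Z-x$. Thus (P) holds with $\Omega$ the complement of finitely many hyperplanes.

**Step 4: The blur gives completeness.** Let $M$ be finite and put
$$t_{w,v}(Z)=\int\gamma(x)\,\tau_{w,v}(L_Z(x))\,dx .$$
Suppose $t_{w,v}(Z^1)=t_{w,v}(Z^2)$ for all $w,v$. We show that $f(Z^1)=f(Z^2)$ for every equivariant $f$. By restricting $f$ to the two orbits and applying Lemma 1, we may assume that $f$ is bounded and continuous.

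The fields $L_{Z^a}$ take values in a closed ball of $U$. By Stone–Weierstrass, the maps $\exp\langle w,\cdot\rangle v$ span a dense subspace of the continuous $V$-valued maps on this ball. Averaging over $H$ shows that the $\tau_{w,v}$ span a dense subspace of the equivariant ones. Hence
$$\int\gamma(x)\,Q(L_{Z^1}(x))\,dx=\int\gamma(x)\,Q(L_{Z^2}(x))\,dx\tag{2}$$
for every continuous equivariant $Q:U\to V$.

Choose a compact $C\subset\Omega$ whose complement has Gaussian measure below $\epsilon$. By (P), the rule
$$Q\big(\rho_U(h)L_{Z^a}(x)\big)=\rho_{\rm out}(h)f(Z^a-x),\qquad (h,a,x)\in H\times\{1,2\}\times C,$$
is well defined. It is equivariant, and it is continuous because the parameter space is compact. Extend it to $U$ with $|Q|\le\|f\|_\infty$, apply (2), and let $\epsilon\to0$. This gives
$$\int\gamma(x)\,\Delta(x)\,dx=0,\qquad \Delta(x)=f(Z^1-x)-f(Z^2-x).\tag{3}$$

Identity (3) holds for every bounded continuous equivariant $f$. Let $\gamma_\lambda$ be the centred Gaussian density with covariance $\lambda I$. Applying (3) to $Z\mapsto\int\gamma_\lambda(z)f(Z-z)\,dz$ yields $\int\gamma_{1+\lambda}\Delta=0$ for all $\lambda>0$.

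Since $\Delta$ is bounded, $\lambda\mapsto\int\gamma_\lambda\Delta$ is analytic on $(0,\infty)$, so it vanishes identically. Letting $\lambda\to0$ gives $\Delta(0)=0$, as required.

**Step 5: Linear width.** For both first layers,
$$L_Z(x)=\sum_i\varepsilon_i\,c(x-x_i)\phi(y_i),$$
where $c$ is entire and bounded on each strip $\{|\operatorname{Im}x|\le R\}$. For $J$, this holds because $c$ consists of Gaussian derivatives convolved with the bounded kernel $K$. In Step 3, it holds because $\hat c$ is smooth and compactly supported.

Thus $t_{w,v}(Z)$ is jointly analytic in $(w,v)$ and the data. Lemma 2 and Step 4 give completeness with $N$ channels almost surely. For $J$, intersect these events over all finite $M$. The case $M=\infty$ follows, since any two data sets lie in some $\mathcal Z_M$ and the proof of Proposition 1(1) also applies to countably many channels. ∎

### B.3 Proof of Proposition 3

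An *exponential polynomial* is a finite sum $p\mapsto\sum_iP_i(p)\lambda_i^p$ with polynomials $P_i$ and distinct $\lambda_i>0$. If it vanishes for all large integers $p$, then every $P_i$ is zero.

Let $\mu\ne0$ be positive and finitely supported, with Laplace transform $\Lambda$. For a polynomial $Y$ and fixed $\xi\in\mathbb R^n$,
$$\int e^{\langle\xi,x\rangle}Y(x)\,d\mu^{*p}(x)=Y(\partial_\xi)\,\Lambda(\xi)^p=P(p)\Lambda(\xi)^p\qquad(p\ge0)\tag{4}$$
for a polynomial $P$ depending on $\xi$.

We recover one coordinate at a time. For $0\le j\le n$, write $x=(x',x'')\in\mathbb R^j\times\mathbb R^{n-j}$. Put $\pi_j(x)=(x',|x''|)$, and let $O_j=O(n-j)$ act on $x''$. Call a finite list of pairs $(\mu_\alpha,Y_\alpha)$

- *$j$-balanced* if $\sum_\alpha(\pi_j)_\#(Y_\alpha\mu_\alpha^{*p})=0$ for all $p\ge0$;
- *$j$-reduced* if no two measures are related by $O_j$, and each $Y_\alpha$ is invariant under the stabiliser of $\mu_\alpha$ in $O_j$.

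We prove the following by downward induction on $j$.

> **Claim($j$).** In a $j$-balanced, $j$-reduced list, $Y_\alpha\mu_\alpha^{*p}=0$ for all $\alpha$ and $p$.

Claim(0) implies the proposition. By positivity, it makes $Y_\alpha$ vanish at all nonnegative integer combinations of the support points. Being a polynomial, $Y_\alpha$ then vanishes at all real combinations.

**Step 1: The case $j=n$.** The measures are distinct, so their Laplace transforms take pairwise distinct values on a dense set of $\xi$. For such $\xi$, the expressions (4) sum to zero and have distinct bases. Each is therefore zero. Uniqueness of the Laplace transform proves Claim($n$).

**Step 2: Recovering one more coordinate.** Take a $j$-balanced list with $j<n$. Let $R$ be the largest value of $|x''|$ on the supports, and assume $R>0$. Let $\mathcal E_\alpha$ be the set of unit vectors $e$ such that $x''=Re$ for some $x\in\operatorname{supp}\mu_\alpha$.

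Since the supports are finite, there is $\delta>0$ with the following property. For every $\alpha$ and every unit vector $\theta$, all support points of $\mu_\alpha$ with $\langle\theta,x''\rangle>R-\delta$ have the same $x''$, and this $x''$ has norm $R$.

Fix $a,b\ge0$ and $\xi\in\mathbb R^j$. For $e\in\mathcal E_\alpha$, define
$$D_e(p)=\{x:\ \langle e,x''\rangle=pR-a,\ \ |x''-\langle e,x''\rangle e|=b\},$$
$$m_{\alpha,e}(p)=\int_{D_e(p)}e^{\langle\xi,x'\rangle}\,Y_\alpha\,d\mu_\alpha^{*p}.$$

*Each $m_{\alpha,e}$ is an exponential polynomial on all of $p\ge0$.* Write $\mu_\alpha=\nu+\eta$, where $\nu\ne0$ is the restriction to $\{x''=Re\}$. Then
$$\mu_\alpha^{*p}=\sum_k\binom pk\,\nu^{*(p-k)}*\eta^{*k}.$$
In the $k$-th term, membership in $D_e(p)$ depends only on the point $z$ contributed by $\eta^{*k}$, and is equivalent to $z\in D_e(k)$. Every support point of $\eta$ has $\langle e,x''\rangle\le R-\delta$, so $k\le a/\delta$.

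Thus the relevant pairs $(k,z)$ form a finite set independent of $p$. By (4), applied to $\nu$ and $Y_\alpha(\cdot+z)$, each pair contributes $\binom pk$ times an exponential polynomial when $p\ge k$. The same formula is correct for $0\le p<k$, since the polynomial $\binom pk$ vanishes there.

*For large $p$, within $\operatorname{supp}\mu_\alpha^{*p}$, the set $\{|x''|^2=(pR-a)^2+b^2\}$ is the disjoint union of the $D_e(p)$, $e\in\mathcal E_\alpha$.* Each $D_e(p)$ lies in this set. They are eventually disjoint, because $|x''-pRe|^2=a^2+b^2$ on $D_e(p)$.

Conversely, let $x=x_1+\dots+x_p$ be a sum of support points lying in the set, and put $\theta=x''/|x''|$. Then
$$\sum_i\big(R-\langle\theta,x_i''\rangle\big)=pR-|x''|\le a .$$
All terms are nonnegative. So for large $p$ there is a single $e\in\mathcal E_\alpha$ with $x_i''=Re$ for all but at most $a/\delta$ indices. Consequently $x''-pRe$ belongs to a finite set independent of $p$. Write it as $-a_1e+v$ with $v\perp e$. Comparing squared norms gives
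$$2pR(a-a_1)=a^2+b^2-a_1^2-|v|^2 .$$
There are finitely many possibilities for $(a_1,v)$, so for large $p$ this forces $a_1=a$ and $|v|=b$. Hence $x\in D_e(p)$.

Since the list is $j$-balanced, the second assertion gives $\sum_{\alpha,e}m_{\alpha,e}(p)=0$ for large $p$. The first extends this identity to every $p\ge0$.

Choose $g_e\in O_j$ taking $e$ to the first basis vector of $\mathbb R^{n-j}$. Varying $a$, $b$ and $\xi$, we conclude that the list
$$\big((g_e)_\#\mu_\alpha,\ Y_\alpha\circ g_e^{-1}\big),\qquad e\in\mathcal E_\alpha,\tag{5}$$
taken over all $\alpha$, is $(j+1)$-balanced.

**Step 3: The induction.** Assume Claim($j+1$), and take a $j$-balanced, $j$-reduced list. Delete every pair that already satisfies the conclusion, and suppose that some pairs remain. Define $R$ for the remaining list.

If $R=0$, then $\pi_j$ is injective on the subspace containing all supports. The list is then $n$-balanced and $n$-reduced, contradicting Step 1.

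If $R>0$, form the list (5). Directions $e$ in one orbit of the stabiliser of $\mu_\alpha$ in $O_j$ contribute equal pushforwards under $\pi_{j+1}$, because $Y_\alpha$ is invariant. Keep one direction from each orbit and multiply its polynomial by the size of the orbit. The list stays $(j+1)$-balanced.

It is also $(j+1)$-reduced. Suppose $k\in O_{j+1}$ takes the measure indexed by $(\alpha,e)$ to the one indexed by $(\alpha',e')$. Then $g_{e'}^{-1}kg_e\in O_j$ takes $\mu_\alpha$ to $\mu_{\alpha'}$ and $e$ to $e'$. So $\alpha=\alpha'$ and the two directions lie in the same orbit. The case $e=e'$ of this computation gives the required invariance of the polynomials.

Claim($j+1$) now shows that $Y_\alpha\mu_\alpha^{*p}=0$ for all $p$ whenever $\mathcal E_\alpha\ne\emptyset$. At least one remaining pair has this property, which is a contradiction. ∎

### B.4 Proof of Theorem 2

In both cases the features at the origin are jointly analytic in the parameters and the data, as in Step 5 of B.2. By Lemma 2, we may therefore assume that $Z,Z'$ have equal features for *all* parameters. We must show that $f(Z)=f(Z')$. The passage to all $M$ is as before.

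In part 2, the components with $h$ the identity give $\gamma*E(Z)=\gamma*E(Z')$, so $Z=Z'$. We turn to part 1.

**Step 1: From features to radial laws.** Choose $w$ near $(1,0,\dots,0)$ so that $y\mapsto\langle w,\phi(y)\rangle$ is positive and injective on the finitely many values occurring in $Z$ and $Z'$. Put
$$\mu_Z=\sum_i\langle w,\phi(y_i)\rangle\,e^{-|x_i|^2/2}\,\delta_{x_i}.$$
Then $h_\#\mu_Z=\mu_{Z'}$ if and only if $h.Z=Z'$. Likewise, $\mu_Z$ and $Z$ have the same stabiliser $H_Z$. Moreover,
$$\langle w,E(Z)(z)\rangle^p=\gamma(z)^p\int e^{\langle z,x\rangle}\,d\mu_Z^{*p}(x).$$

Replace $w$ by $uw$ in the feature and take the coefficient of $u^p$. With $c=\lambda+p$, the mean value property of harmonic polynomials gives
$$\int Y_\ell(z)\,e^{-c|z|^2/2+\langle z,x\rangle}\,dz=(2\pi/c)^{n/2}\,c^{-\ell}\,Y_\ell(x)\,e^{|x|^2/(2c)} .$$
For distinct $r\ge0$, the functions $c\mapsto e^{r^2/(2c)}$ are linearly independent on $(p,\infty)$. Hence $Z$ and $Z'$ have the same vectors
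$$u_{\ell,p,r}=\int_{\{|x|=r\}}Y_\ell\,d\mu_Z^{*p}$$
for all $p$ and $r$. This holds for $\ell=0$ and for every $\ell$ occurring in $\rho_{\rm out}$.

**Step 2: The data sets are congruent.** The case $\ell=0$, $p=1$ shows that if one data set is empty, so is the other, and then there is nothing to prove. Otherwise, Proposition 3 with the polynomials $1$ and $-1$ shows that $\mu_Z$ and $\mu_{Z'}$ are related by some $h\in O(n)$. So $Z'=h.Z$. By equivariance of $Y_\ell$ and Step 1, this $h$ fixes every $u_{\ell,p,r}$.

**Step 3: The congruence fixes the output.** We show that the $u_{\ell,p,r}$ span the space $V_\ell^{H_Z}$ of $H_Z$-fixed vectors, in which they lie. Let $v\in V_\ell^{H_Z}$ be orthogonal to all of them. Proposition 3, applied to the single pair $(\mu_Z,v)$, shows that the harmonic polynomial $v$ vanishes on the span $W$ of the locations. If $W=\mathbb R^n$, then $v=0$.

Otherwise let $k=\dim W^\perp\ge1$. Since the data are scalar, $H_Z$ contains $O(W^\perp)$. Thus
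$$v(x)=\sum_{j\ge1}|x_{W^\perp}|^{2j}\,v_j(x_W).$$
If $j$ is the least index with $v_j\ne0$, the coefficient of $|x_{W^\perp}|^{2j-2}$ in the Laplacian of $v$ is $2j(2j+k-2)v_j\ne0$. This contradicts harmonicity, so again $v=0$.

It follows that $h$ fixes $V^{H_Z}$, which contains $f(Z)$. Therefore $f(Z')=\rho_{\rm out}(h)f(Z)=f(Z)$. ∎

### B.5 Proof of Theorem 3

The output at the origin of a network of depth one is a function of
$$u(Z)=\int\kappa(-z)\,\sigma_0(E(Z)(z))\,dz .$$
Let $\rho_1,\rho_2$ be the input and output representations of $\kappa$, so that $u(h.Z)=\rho_2(h)u(Z)$.

An infinite compact Lie group contains a circle $S=\{R_\theta:\theta\in\mathbb R/2\pi\mathbb Z\}$. Fix such a circle in $H$. Under assumption 2, take the rotations of the $(e_1,e_2)$-plane. Choose an integer $q\ge3$ larger than the absolute value of every weight of $S$ in $\mathcal T$. In these types, a vector fixed by the cyclic subgroup $C_q\subset S$ is fixed by all of $S$.

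In each case we construct $Z,Z'$, independent of the network, with $u(Z)=u(Z')$. We also give an equivariant $f$ on their orbits with $f(Z)\ne f(Z')$. Lemma 1 then supplies the continuous target $\Phi$. Under assumption 2, such an $f$ exists whenever the orbits differ: take a nonzero invariant vector on one orbit and zero on the other.

**Case 1: A compactly supported kernel.** Let $A=\{(ie_i,0):1\le i\le n\}$. Choose $a\in\mathbb R^n$ not fixed by $S$, and let $B=(C_qa)\times\{0\}$. Scale $a$ so that $|a|>n$ and the supports of $E(A)$ and $E(R_\theta.B)$ are disjoint for all $\theta$. Then
$$u(A\cup R_\theta.B)-u(A)=\int\kappa(-z)\big[\sigma_0(E(R_\theta.B)(z))-\sigma_0(0)\big]dz=\rho_2(R_\theta)\,b$$
for a vector $b$ independent of $\theta$. This vector is fixed by $C_q$, hence by $S$. So $u(A\cup R_\theta.B)$ is constant in $\theta$.

Take $Z=A\cup B$ and $Z'=A\cup R_\theta.B$ with $R_\theta.B\ne B$. Comparing norms, an orthogonal map taking either data set to itself or to the other fixes every $e_i$. So $Z$ and $Z'$ lie on distinct free orbits, and $f$ may take arbitrary values at them.

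**Case 2: $\rho_{\rm in}$ is nontrivial on $SO(n)$.** The conjugates of $S$ generate $SO(n)$, so some $y\in\mathbb R^d$ is not fixed by $S$. Define
$$Z_\varphi=\Big\{\big(R_{2\pi j/q^2}e_1,\ \rho_{\rm in}(R_{\varphi+2\pi j(1-q)/q^2})y\big):j\in\mathbb Z/q^2\mathbb Z\Big\}\cup\{(ie_i,0):3\le i\le n\}.$$
Since $K$ is scalar, $E(Z_\varphi)(z)=\rho_E(R_\varphi)E(Z_0)(z)$. Equivariance of $\sigma_0$ and the bound on the weights of $\rho_1$ give
$$u(Z_\varphi)=\sum_{|a|<q}u_ae^{\mathrm ia\varphi}.$$

Also $R_{2\pi/q^2}.Z_\varphi=Z_{\varphi+2\pi/q}$. A nonzero $u_a$ is therefore an eigenvector of $\rho_2(R_{2\pi/q^2})$ with eigenvalue $e^{2\pi\mathrm ia/q}$. This requires $aq\equiv b\pmod{q^2}$ for some integer $|b|<q$, which forces $a=b=0$. Hence $u(Z_\varphi)$ is constant in $\varphi$.

All $Z_\varphi$ have the same locations. These span $\mathbb R^n$, so only finitely many orthogonal maps preserve them. There are infinitely many distinct $Z_\varphi$, so one of them lies outside $H.Z_0$.

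**Case 3: The remaining possibilities.** Let
$$X=C_qe_1\ \cup\ C_q\big(2R_{\pi/(2q)}e_1\big)\ \cup\ \{ie_i:3\le i\le n\}.$$
The two polygons share no axis of reflection, so the stabiliser of $X$ in $O(n)$ is $C_q$. Let $r$ be the reflection negating $e_2$. For any $y$ fixed by $SO(n)$, put $Z=X\times\{y\}$ and $Z'=rX\times\{y\}$.

Let $\Pi$ be the projection onto the $S$-fixed vectors of $\rho_2$. Both data sets are $C_q$-invariant, so $u=\Pi u$ on both. Every value of $E(Z)$ is $S$-fixed, and hence so is every value $a$ of $\sigma_0(E(Z))$. For such $a$, steerability makes $z\mapsto\Pi\kappa(-z)a$ constant on $S$-orbits. It is therefore invariant under $r$, because $rz\in Sz$. Since $E(Z')(z)=E(Z)(rz)$, a change of variables gives $u(Z')=u(Z)$.

Every orthogonal map from $X$ to $rX$ has determinant $-1$. If $H=SO(n)$, taking $y=0$ therefore gives distinct orbits. If $H=O(n)$ and $\rho_{\rm in}$ is nontrivial but trivial on $SO(n)$, take $y\ne0$ with $\rho_{\rm in}(h)y=\det(h)y$. Again the orbits are distinct.

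Finally, let $H=O(n)$ and suppose $\rho_{\rm out}$ is not spherical. Take $y=0$, so that $Z'=r.Z$. It suffices to find $v\ne0$ in $V$ that is fixed by $S$ and negated by $r$. Then $f(h.Z)=\rho_{\rm out}(h)v$ is well defined, and $f(Z')=-v\ne f(Z)$.

We use the classical branching rule (see Proctor, 1994). Irreducible representations of $O(n)$ are indexed by Young diagrams whose first two columns have total length at most $n$. The spherical ones are those with at most one row. The restriction to $O(n-1)$ contains every diagram allowed for $n-1$ that is obtained by removing at most one box from each column.

Take a diagram with at least two rows, and let $n\ge3$.

- If it has a second column, remove the bottom box of every column except the first.
- If it is a single column of length $n$, remove one box.
- If it is a shorter single column, leave it unchanged.

In each case the result is allowed for $n-1$ and has at least two rows. Repeating this, we reach the only such diagram for $O(2)$, the column of length two. It is the determinant representation, which supplies $v$. ∎
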